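# How Much Does Lifting Help? Lower Bounds for Approximation Preserving Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation preserving coreset (APC) is a summary on which any $\alpha$-approximate $k$-means solution can be *lifted* to an $\alpha(1+\varepsilon)$-approximate solution for the input. Prabhu, Schwiegelshohn and Shyam give Euclidean APCs of size $\tilde O(k/\varepsilon^3)$, whereas strong coresets need $\Omega(k/\varepsilon^4)$ points for large $k$. We ask where this saving comes from and how far it can be pushed.

Suppose first that there is no lifting, and that only $(1+\delta)$-approximate solutions matter. We prove that in the worst case a weighted subset needs $\Omega(k\delta^3/\varepsilon^4)$ points, provided $\varepsilon\lesssim\delta\le1$ and $k\gtrsim\delta^3/\varepsilon^4$. We also prove that $\tilde O(k/\varepsilon^2+k\delta^3/\varepsilon^4)$ points suffice. In that range the bounds match up to logarithms once $\delta\ge\varepsilon^{2/3}$. We then show that the exponent $3$ cannot be lowered for sensitivity sampling followed by their lifting, or by any number of Lloyd iterations. This second example takes $k$ at least quasi-polynomial in $1/\varepsilon$.

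## 1 Introduction

Coresets allow a clustering algorithm to run on a small weighted subset of its input. In Euclidean $k$-means, a solution is a set $S$ of at most $k$ centers, and its cost on a weighted set $Q$ is
$$\operatorname{cost}(Q,S)=\sum_{p\in Q}w(p)\min_{s\in S}\|p-s\|^2 .$$
The solution is *$\alpha$-approximate for $Q$* if $\operatorname{cost}(Q,S)\le\alpha\operatorname{OPT}(Q)$. A *strong coreset* of $P$ preserves the cost of every solution up to a factor $1\pm\varepsilon$. Its optimal size is $\tilde\Theta(k\varepsilon^{-2}\min\{\sqrt k,\varepsilon^{-2}\})$ [CSS21, CLS+22, HLW24, HHLX26], where tildes hide factors polylogarithmic in $k/\varepsilon$.

Prabhu, Schwiegelshohn and Shyam [PSS26] ask for less. A $(1+\varepsilon)$-APC comes with a lifting algorithm that turns any $\alpha$-approximate solution for the coreset into an $\alpha(1+\varepsilon)$-approximate solution for $P$. They show that $\tilde O(k/\varepsilon^3)$ sensitivity samples suffice when the lifting is a randomized Lloyd step. They explain the saving by the fact that only low-cost solutions have to be preserved, and they prove no Euclidean lower bound.

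Their definition relaxes two things at once: it looks only at good solutions, and it allows those solutions to be repaired.

> Which of the two relaxations makes the coreset smaller, and how much can each of them save?

### 1.1 Our Contributions

There are two natural ways to keep the first relaxation and drop the second.

**Definition 1.1.** Let $\Omega$ be a subset of $P$ with arbitrary positive weights.

- $\Omega$ is an *$(\varepsilon,\delta)$-low-cost coreset* if $\operatorname{cost}(\Omega,S)\in(1\pm\varepsilon)\operatorname{cost}(P,S)$ for every $S$ that is $(1+\delta)$-approximate for $P$.
- $\Omega$ is an *$(\varepsilon,\delta)$-lift-free APC* if, for every $\alpha\in[1,1+\delta]$, each $\alpha$-approximate solution for $\Omega$ is $\alpha(1+\varepsilon)$-approximate for $P$.

Our main result is a lower bound for both notions. It holds however $\Omega$ is constructed.

**Theorem 1.2.** *There is a constant $K$ such that, whenever $K\varepsilon\le\delta\le1$ and $k\ge K\delta^3\varepsilon^{-4}$, there is a Euclidean point set for which every $(\varepsilon,\delta)$-low-cost coreset and every $(\varepsilon,\delta)$-lift-free APC has $\Omega(k\delta^3\varepsilon^{-4})$ points.*

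The cubic dependence on $\delta$ is the right one.

**Theorem 1.3.** *Let $k\ge1$, $\varepsilon\in(0,1/2)$ and $\delta\in[0,1]$. With probability $0.99$, a sensitivity sample of size $\tilde O(k\varepsilon^{-2}+k\delta^3\varepsilon^{-4})$ is both an $(\varepsilon,\delta)$-low-cost coreset and an $(\varepsilon,\delta)$-lift-free APC.*

For small $\varepsilon$, $k\ge K\varepsilon^{-4}$ and $\varepsilon^{2/3}\le\delta\le1$, the optimal size for both notions is therefore $\tilde\Theta(k\delta^3/\varepsilon^4)$.

| Solutions that matter | Optimal size without lifting |
|---|---|
| $1.01$-approximate | $\tilde\Theta(k/\varepsilon^4)$, as for strong coresets |
| $(1+\varepsilon^{1/3})$-approximate | $\tilde\Theta(k/\varepsilon^3)$ |
| $(1+\varepsilon^{2/3})$-approximate | $\tilde\Theta(k/\varepsilon^2)$ |

So low cost alone saves nothing for an algorithm with a constant approximation ratio $\alpha>1$. The saving in [PSS26] is due to the lifting.

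We next show that this lifting cannot save more. It replaces each center by the mean of $3/\varepsilon$ random points of its cluster in $\Omega$, keeping the best of $O(\log k)$ trials. Call $S$ a *Lloyd fixed point* of $\Omega$ if every center is the weighted mean of its nonempty cluster.

**Theorem 1.4.** *There is a constant $K$ such that the following holds for all sufficiently small $\varepsilon$. Let $k\ge\exp(K\ln^2(1/\varepsilon))$ and*
$$k\ln^Kk\le m\le k\varepsilon^{-3}/\ln^Kk .$$
*There is a Euclidean set $P$ of $O(m)$ points such that, with probability at least $0.9$, a sensitivity sample $\Omega$ of size $m$ has a Lloyd fixed point $S$ with $k$ centers satisfying*

1. *$\alpha:=\operatorname{cost}(\Omega,S)/\operatorname{OPT}(\Omega)\le2$, and*
2. *neither $S$ nor its lifting by the algorithm of [PSS26] is $\alpha(1+\varepsilon)$-approximate for $P$.*

Since $S$ is a fixed point, further Lloyd iterations on $\Omega$ do not help. The construction in [PSS26] begins by replacing $P$ with a strong coreset of size $\tilde O(k/\varepsilon^4)$. Our instance is already smaller than that, so we take $P$ itself as this strong coreset.

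**What is not proved.** Theorem 1.4 concerns sensitivity sampling with re-centering. It does not rule out smaller APCs that use another sampler or another lifting. We also do not determine the optimal size in Definition 1.1 when $\delta\ll\varepsilon^{2/3}$ or $k\ll\delta^3\varepsilon^{-4}$.

### 1.2 Related Work

The closest lower bound is the $\Omega(k\varepsilon^{-4})$ bound of Huang, Li and Wu [HLW24] for strong coresets, extended to small $k$ by Hu, Huang, Li and Xu [HHLX26]. From these papers we take clusters that are translates of one another, centers shared between clusters, and the comparison of two opposite queries. Their hard queries cost a constant factor more than the natural clustering. The low-cost half of Theorem 1.2 is thus close to implicit in [HLW24] when $1+\delta$ is replaced by a large constant. The dependence on $\delta$ and the bound for lift-free APCs are new.

Weak coresets, which concern near-optimal solutions, were given for $k$-means in [FMS07]. Carmel and Krauthgamer [CK26] show that uniform sampling preserves the order of $O(1)$-approximate solutions on balanced, well-separated inputs. Bansal et al. [BCP+24] show that $\tilde O(k/\varepsilon^2)$ sensitivity samples form a strong coreset of a cost-stable input. Theorem 1.3 makes no assumption on the input. Its proof uses the chaining framework of [CLS+22, BCP+24], in which clusters are grouped by how much their cost grows. To this we add a swap argument in the style of local search.

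### 1.3 Technical Overview

**Where $\delta^3/\varepsilon^4$ comes from.** Take about $k$ clusters, each with $n$ points, radius $1$ and cost $1$. A $(1+\delta)$-approximate solution can afford to abandon $\delta k/R^2$ of them and serve these from distance $R$. One center can serve a point in each of $R^2$ abandoned clusters, and give a discount of $R$ to whichever of these points it likes. Hence $\Theta(k)$ centers reach all abandoned points when $n\approx R^4/\delta$. Discounting exactly the coreset points causes relative error $\delta/R$, and $R\approx\delta/\varepsilon$ gives the bound.

**Arbitrary weights.** A lift-free APC need not preserve any cost. For example, it may tie down all spare centers with huge weights. Our instance therefore has no spare centers: every cluster gains $\Theta(\delta)$ from a second center. This forces the optimum of $\Omega$ to resemble that of $P$. We then free the second centers and abandon random clusters.

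**The upper bound.** If abandoned clusters account for much more than a $\delta$ fraction of the cost, then few centers can be cheap to close, since otherwise a swap would improve the solution too much. A center that is expensive to close lies near a fixed reference center, and such centers have small nets.

**Lloyd fixed points.** The mean of $L$ points in orthogonal directions gives each of them a relative discount of $1/L$. We arrange that each center averages $L\approx1/\varepsilon$ samples from different abandoned clusters. This assignment is stable if the cluster radius is about $1/L$ times the distance to the center. Then $k/L^2$ abandoned clusters hold $kL$ samples, or $L^3$ each. A Reed–Solomon code provides the geometry.

### 1.4 Organization of the Paper

Section 2 states an error bound for sensitivity sampling and derives Theorem 1.3. Sections 3 and 4 prove Theorems 1.2 and 1.4. Appendix A proves the error bound.

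## 2 Sensitivity Sampling

We use the sampler of [BCP+24, PSS26]. Assume $\operatorname{OPT}(P)>0$. Fix any $O(1)$-approximate solution $A=\{a_1,\dots,a_k\}$ with nonempty clusters $C_j$, and let $\Delta_j=\operatorname{cost}(C_j,A)/|C_j|$. Constants may depend on the approximation factor of $A$. For $p\in C_j$ set
$$\mu(p)=\frac14\left(\frac1{k|C_j|}+\frac{\operatorname{cost}(p,A)}{k\operatorname{cost}(C_j,A)}+\frac{\operatorname{cost}(p,A)}{\operatorname{cost}(P,A)}+\frac{\Delta_j}{\operatorname{cost}(P,A)}\right).$$
If $\operatorname{cost}(C_j,A)=0$, the second term is read as the first. The sample $\Omega$ consists of $m$ independent draws $q_i\sim\mu$ with weights $w_i=1/(m\mu(q_i))$.

**Theorem 2.1.** *Let $\delta\in[0,1]$, $m\ge2$ and $m\ge144k\ln m$. With probability at least $0.99$, every solution $S$ that is $(1+\delta)$-approximate for $P$ or for $\Omega$ satisfies*
$$|\operatorname{cost}(P,S)-\operatorname{cost}(\Omega,S)|\lesssim\ln^{5/2}(m)\left(\Big(\frac km\Big)^{1/2}+\delta^{3/4}\Big(\frac km\Big)^{1/4}\right)\operatorname{OPT}(P).$$

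**Proof of Theorem 1.3.** For a suitable $m=O((k\varepsilon^{-2}+k\delta^3\varepsilon^{-4})\ln^{10}(k/\varepsilon))$, the error in Theorem 2.1 is at most $\frac\varepsilon2\operatorname{OPT}(P)$. So $\Omega$ is a low-cost coreset, and $\operatorname{OPT}(\Omega)\le(1+\frac\varepsilon2)\operatorname{OPT}(P)$. If $S$ is $\alpha$-approximate for $\Omega$ with $\alpha\le1+\delta$, then
$$\operatorname{cost}(P,S)\le\big(\alpha(1+\tfrac\varepsilon2)+\tfrac\varepsilon2\big)\operatorname{OPT}(P)\le\alpha(1+\varepsilon)\operatorname{OPT}(P).\qquad\square$$

## 3 Lower Bound Without Lifting

In this section we prove Theorem 1.2. We describe the instance, establish two lemmas about it, and then treat the two notions in turn.

**Construction.** Let $R$ be the largest multiple of $4$ not exceeding $\delta/(60000\varepsilon)$, and put
$$M=\lceil50R^2/\delta\rceil,\qquad\eta=R^2/M,\qquad n=R^2M/8,\qquad N=\lfloor k/2\rfloor .$$
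Then $n=\Theta(\delta^3\varepsilon^{-4})$ is even. For large $K$ we have
$$R\ge100,\quad\frac\delta{100}\le\eta\le\frac\delta{50},\quad\frac RM=\frac\eta R\ge600\varepsilon,\quad n\ge\frac3\varepsilon,\quad N\ge8n.\tag{1}$$
In particular $k/n\le\varepsilon N$.

Take orthonormal vectors $f_1,\dots,f_N,e_1,\dots,e_{n/2},g,h$, and let $U=\{\pm e_1,\dots,\pm e_{n/2}\}$. The input $P$ is the union of the *rows*
$$P_j=\{Rf_j+u\pm\sqrt\eta\,g:\ u\in U\},\qquad j\in[N].$$
The two points with the same $j$ and $u$ form the *cell* $(j,u)$. We divide all costs by $2n$, so that each row has weight $1$. The centers $Rf_j\pm\sqrt\eta\,g$ show that $\operatorname{OPT}(P)\le N$.

Given a solution $S$, call a center *local* to row $j$ if it is within distance $R/2$ of $Rf_j$. No center is local to two rows. Let $c_j$ be the number of centers local to row $j$, and define
$$x_j=\operatorname{cost}(P_j,S)-1+c_j/n .$$

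**Lemma 3.1.** *For every solution and every row:*

1. *$x_j\ge0$.*
2. *If $x_j\le\eta/2$, then $c_j\ge2$, and only local centers are nearest to points of $P_j$.*
3. *If $x_j\le\eta/2$ and $c_j=2$, then both local centers have squared distance at most $\tau_j:=6x_j+6/n$ from the axis $Rf_j+\mathbb Rg$.*

*Proof.* Suppose a point of $P_j$ has a nearest center that is not local. Then all of $P_j$ is at distance at least $R/2-3\sqrt2>2$ from $S$, so $x_j>3$.

Otherwise, move the origin to $Rf_j$. Let the local center $s_a$ serve a part of $P_j$ with weight $\pi_a$ and mean $m_a$. Write $m_a=m_a^\perp+\gamma_ag$ with $m_a^\perp\perp g$. The vector $\pi_am_a^\perp$ has $\ell_\infty$-norm at most $1/n$ and $\ell_1$-norm at most $\pi_a$. Hence $\pi_a\|m_a^\perp\|^2\le1/n$. Also $|\gamma_a|\le\sqrt\eta$. The variance decomposition gives
$$x_j=\Big(\frac{c_j}n-\sum_a\pi_a\|m_a^\perp\|^2\Big)+\Big(\eta-\sum_a\pi_a\gamma_a^2\Big)+\sum_a\pi_a\|s_a-m_a\|^2 .$$
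All three terms are nonnegative, which proves (1). If $c_j=1$, the only mean is zero and $x_j\ge\eta$, which proves (2).

For (3), let $\pi_1\le\pi_2$. Since $\pi_1\gamma_1+\pi_2\gamma_2=0$,
$$\eta/2\le\sum_a\pi_a\gamma_a^2=\gamma_1^2\pi_1/\pi_2\le\eta\,\pi_1/\pi_2 .$$
So $\pi_1\ge1/3$. The squared distance of $s_a$ from the axis is then at most $2\|s_a-m_a\|^2+2\|m_a^\perp\|^2\le6x_j+6/n$. $\square$

Part (1) implies $\operatorname{OPT}(P)\ge(1-\varepsilon)N$. The next lemma serves abandoned rows with a discount on any prescribed cells. Put $V=\frac32R^2-2R$.

**Lemma 3.2.** *Let $J$ be a set of at most $\lceil N/M\rceil$ rows and $Z$ a set of cells. There is a set $F(J,Z)$ of at most $N/4$ centers such that the squared distance from $F(J,Z)$ to a point in a cell $(j,u)$ with $j\in J$ equals*
$$1+\eta+V+R\cdot\mathbf 1[(j,u)\notin Z]\quad\big(\le\tfrac32R^2\big).$$
*Every point of $P$ has squared distance at least $V$ from these centers.*

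*Proof.* Split $J$ into at most $\lceil N/(MR^2)\rceil$ batches of at most $R^2$ rows. For each batch $B$ and each $v\in U$, take the center
$$s_{B,v}=\frac12\Big(Rv+\sum_{j\in B:\,(j,v)\in Z}f_j+\beta_{B,v}h\Big),$$
where $\beta_{B,v}$ is chosen so that $\|s_{B,v}\|^2=R^2/2$. This uses at most $N/8+n\le N/4$ centers. For $p$ in cell $(j,u)$,
$$\|p-s_{B,v}\|^2=\tfrac32R^2+1+\eta-R\langle u,v\rangle-R\cdot\mathbf 1[j\in B,\ (j,v)\in Z].$$
For $j\in J$, the minimum is attained by $v=u$ and the batch containing $j$. $\square$

Now fix a weighted subset $\Omega$ with at most $|P|/10=Nn/5$ points. Let $Z$ be the set of cells that meet $\Omega$, and let $\phi_j$ be the fraction of the cells of row $j$ that lie outside $Z$. Then
$$\sum_j(1-\phi_j)\le N/5.\tag{2}$$
Let $J_0\subseteq[N]$ be a uniformly random residue class modulo $M$. Each row lies in $J_0$ with probability $1/M$, and $|J_0|\le\lceil N/M\rceil\le2N/M$.

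### 3.1 Low-Cost Coresets

Let $S^+$ consist of $F(J_0,Z)$ and the points $Rf_j$ for $j\notin J_0$. Define $S^-$ in the same way from the complement of $Z$. Points in rows of $J_0$ have squared distance at least $2R^2$ from the other points $Rf_j$, so their costs are those of Lemma 3.2. All remaining points have cost $1+\eta$.

Both solutions cost at most $(1+4\eta)N$ on $P$, so both are $(1+\delta)$-approximate. Every point of $\Omega$ is at least as cheap in $S^+$ as in $S^-$. If $\Omega$ were a low-cost coreset, it would follow that
$$\operatorname{cost}(P,S^+)-\operatorname{cost}(P,S^-)\le\varepsilon\big(\operatorname{cost}(P,S^+)+\operatorname{cost}(P,S^-)\big)\le4\varepsilon N .$$
By (1) and (2), however, the expectation of the left side is $\frac RM\sum_j(2\phi_j-1)\ge360\varepsilon N$. So $\Omega$ is not a low-cost coreset.

### 3.2 Lift-Free APCs

Suppose $\Omega$ is a lift-free APC, and let $S^*$ be optimal for $\Omega$. If $\operatorname{OPT}(\Omega)=0$, choose $S^*\subseteq P$. The quantities $c_j,x_j,\tau_j$ now refer to $S^*$.

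**Most rows have two centers near their axis.** The case $\alpha=1$ of the definition gives $\operatorname{cost}(P,S^*)\le(1+\varepsilon)N$. Hence $\sum_jx_j\le2\varepsilon N$.

Call row $j$ *regular* if $c_j=2$ and $x_j\le\eta/2$. At most $4\varepsilon N/\eta$ rows have $x_j>\eta/2$, and these include all rows with $c_j\le1$. Since $\sum_jc_j\le2N+1$, at most $1+8\varepsilon N/\eta$ rows have $c_j\ge3$. The number of irregular rows thus satisfies
$$N_{\rm irr}\le13\varepsilon N/\eta\le N/20 .$$
Regular rows have $\tau_j\le1/2$, and their $\tau_j$ sum to at most $14\varepsilon N$.

Every point of $P$ is at distance at least $1$ from every axis. As regular rows exist, $S^*\not\subseteq P$, and so $\operatorname{OPT}(\Omega)>0$. Scaling the weights does not affect the lift-free property, so we may assume $\operatorname{OPT}(\Omega)=N$.

**Cost controls weight.** For a regular row $j$, consider the clusters of $\Omega$ served by its two local centers. Let $W_j$ be their total weight and $O_j$ their total cost. These clusters contain $\Omega\cap P_j$, and possibly points of other rows.

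By optimality, each nonempty such cluster has its center $s$ as its mean. Let $s^\circ$ be the projection of $s$ on the axis. The average cost of the cluster at $s$ is its average cost at $s^\circ$ minus $\|s-s^\circ\|^2$, which is at least $1-\tau_j$. Therefore
$$W_j\le O_j/(1-\tau_j)\le O_j(1+2\tau_j).$$

Call a regular row *active* if $O_j\le4$. Let $\mathcal A$ be the set of active rows and $N_a=|\mathcal A|$. At most $N/4$ regular rows are inactive, so $N_a\ge0.7N$. Each of those rows contributes at least $1$ to $\operatorname{OPT}(\Omega)$. We obtain
$$\sum_{j\in\mathcal A}O_j\le N_a+N_{\rm irr},\qquad\sum_{j\in\mathcal A}W_j\le\sum_{j\in\mathcal A}O_j+112\varepsilon N,\qquad W_j\le8\ \ (j\in\mathcal A).\tag{3}$$

**The bad solution.** Let $J=J_0\cap\mathcal A$. The solution $S$ consists of

- the centers $F(J,Z)$;
- the points $Rf_j$ for $j\notin J$;
- the centers of $S^*$ within distance $3$ of $Rf_j$ for some $j\notin\mathcal A$.

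This is at most $N/4+N+(2N+1-2N_a)\le k$ centers.

A point in row $j$ has squared distance at least $(\sqrt2R-3)^2\ge\frac32R^2$ from the centers of the last two kinds that belong to other rows. So points in rows of $J$ have the costs given by Lemma 3.2, and points in the other active rows have cost $1+\eta$. Every point outside the rows of $J$ has cost at most $1+\eta$.

**Its cost on $\Omega$.** Let $p\in\Omega$ be served in $S^*$ by a center that is not local to an active row. Then the row $j$ of $p$ is not active. Either that center is kept in $S$, or it is more than $3$ away from $Rf_j$. In the second case it is no closer to $p$ than $Rf_j$ is. So the cost of $p$ does not increase.

All points of $\Omega$ lie in cells of $Z$, and therefore
$$\operatorname{cost}(\Omega,S)\le N-\sum_{j\in\mathcal A}O_j+(1+\eta)\sum_{j\in\mathcal A}W_j+V\sum_{j\in J}W_j .$$
By (3), this is always at most $(1+25\eta+224\varepsilon)N\le(1+\delta)N$. Put $\kappa=\eta+V/M\le2.5\eta$. Taking expectations and using $\kappa N_{\rm irr}\le33\varepsilon N$ gives
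$$\mathbb E\operatorname{cost}(\Omega,S)\le N+\kappa N_a+257\varepsilon N.\tag{4}$$

**Its cost on $P$.** By Lemma 3.1(1) applied to $S$, the rows outside $\mathcal A$ cost at least $N-N_a-\varepsilon N$ in total. By (2), $\sum_{j\in\mathcal A}\phi_j\ge N/2$. Hence
$$\mathbb E\operatorname{cost}(P,S)\ge N-\varepsilon N+\kappa N_a+\frac RM\sum_{j\in\mathcal A}\phi_j\ge N+\kappa N_a+299\varepsilon N.\tag{5}$$

By (4) and (5), some residue class gives $\operatorname{cost}(P,S)\ge\operatorname{cost}(\Omega,S)+42\varepsilon N$. For this class, $\alpha=\operatorname{cost}(\Omega,S)/N$ lies in $[1,1+\delta]$. But
$$\alpha(1+\varepsilon)\operatorname{OPT}(P)\le\operatorname{cost}(\Omega,S)+2\varepsilon N<\operatorname{cost}(P,S),$$
a contradiction.

Both notions therefore require more than $Nn/5=\Omega(k\delta^3\varepsilon^{-4})$ points. This proves Theorem 1.2. $\square$

## 4 Lower Bound for Lifting by Re-centering

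In this section we prove Theorem 1.4. We take $K=30$, and $o(\cdot)$ refers to $\varepsilon\to0$.

**Parameters.** Put $\Lambda=\ln k$. Let $D$ be the least integer with $n:=\binom{2D}D\ge40000\,m/k$, so that $n=\Theta(m/k)$. Choose a prime $L$ with $n\Lambda^6\le L^3\le8n\Lambda^6$, and put $\zeta=\sqrt{L/n}$. The hypotheses on $k$ and $m$ give $D\to\infty$, $\zeta=o(1)$, and
$$D\le\sqrt\Lambda,\qquad\Lambda^{12}\le L\le\frac1{\varepsilon\Lambda},\qquad\zeta L\ge\Lambda^3,\qquad\max\{n,L^{D+1}\}\le k^{1/4}.\tag{6}$$

**Construction.** Regard $[2D]$ as a subset of $\mathbb F_L$, and take orthonormal vectors $f_{i,y}$ for $i\in[2D]$ and $y\in\mathbb F_L$. For each polynomial $x$ over $\mathbb F_L$ of degree at most $D$, and each $D$-subset $I\subseteq[2D]$, define
$$p_{x,I}=\sum_{i\in[2D]}f_{i,x(i)}+\zeta\sum_{i\in I}f_{i,x(i)} .$$
We group these points in two ways.

- A *row* consists of the $n$ points with the same $x$.
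- A *line* consists of the $L$ points with the same $I$ and the same restriction $x|_I$.

Two polynomials on the same line differ at every position outside $I$.

The input $P$ is the union of $G=\lfloor k/(2L^{D+1})\rfloor$ translated *copies* of this set. It has $N\in[k/4,k/2]$ rows, and $10^4m\le|P|=Nn=O(m)$. Put $B=|P|D\zeta^2/2$. We place the copies so far apart that serving points of two copies from one center costs more than $2B$, both on $P$ and on any sample. This is possible because every draw has weight at least $1/m$.

**Lemma 4.1.** $(1-o(1))B\le\operatorname{OPT}(P)\le B$.

*Proof.* Every point has squared distance $D\zeta^2/2$ from the mean of its row. This gives the upper bound.

Distinct polynomials differ in at least $D$ positions, so the row means are at least $\sqrt{2D}$ apart. Call a center local to a row if it is within $\sqrt D/2$ of its mean. A row that uses a center which is not local costs more than $B/N$. The covariance of a row is a multiple of a projection of rank $2D-1$. A row served by $c$ local centers therefore costs at least $(1-\frac c{2D-1})B/N$. Summing over rows and using $k\le4N$ gives the lower bound. $\square$

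Call $s=\sum_{p\in\ell}\lambda_pp$ a *flat average* of the line $\ell$ if $\lambda$ is a probability vector with $\|\lambda\|_\infty\le\zeta/(2D)$.

**Lemma 4.2.** *Let $s$ be a flat average of $\ell$. For $p\in\ell$,*
$$\|p-s\|^2=D(1-2\lambda_p+\|\lambda\|_2^2)\le D+\zeta/2 .$$
*For every other point $p$ of the same copy, $\|p-s\|^2\ge D+\zeta$.*

*Proof.* Let $\ell$ be given by $I$ and the values $(y_i)_{i\in I}$, and put $v=\sum_{i\in I}f_{i,y_i}$. The points of $\ell$ are $(1+\zeta)v+z_p$. The vectors $z_p$ have squared norm $D$ and have disjoint supports, in positions outside $I$. This gives the first claim.

Write $s=(1+\zeta)v+z$, so that the entries of $z$ are at most $\|\lambda\|_\infty$. A point $p\notin\ell$ has a coordinate of value at most $1$ in the support of $v$. Hence
$$\langle p,v\rangle\le(1+\zeta)D-\zeta,\qquad\langle p,z\rangle\le(1+\zeta)D\|\lambda\|_\infty\le(1+\zeta)\zeta/2 .$$
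We also have $\|p\|^2=(1+\zeta)^2D+D$ and $\|s\|^2\ge(1+\zeta)^2D$. Expanding the square gives $\|p-s\|^2\ge D+\zeta(1+\zeta)$. $\square$

**Target copies.** Once $A$ is fixed, call the $\lfloor\zeta^2G/4\rfloor$ copies of least $\mu$-mass the *targets*. By (6), $\zeta^2G\to\infty$. The number $T$ of lines in the targets thus satisfies
$$N/8\le T\le N/4,\qquad B/4\le DTL\le B/2.\tag{7}$$
Let $P'$ be the union of the other copies, and let $k'=k-T\ge N$. Let $S_0$ be an optimal $k'$-center solution for $P'$, and let $Y\le B$ be its cost. None of these objects depends on the sample.

**Lemma 4.3.** *With probability at least $0.95$, all of the following hold.*

1. *Every point has weight $O(D\Lambda)$ in $\Omega$, and every line has weight at least $L/2$.*
2. *The targets have total weight at most $T(L+1)$ and receive at most $TL/100$ draws.*
3. *$\operatorname{cost}(\Omega\cap P',S_0)\le Y+o(B/L)$.*
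4. *$\operatorname{OPT}(\Omega)\ge(1-o(1/L))\operatorname{OPT}(P)$.*

*Proof.* Distinct points of $P$ have squared distance at least $2\zeta^2$. So if $|C_j|\ge2$, then $\Delta_j\ge\zeta^2/2$, and the last term of $\mu$ gives $\mu(p)\gtrsim\zeta^2/B=2/(D|P|)$ on $C_j$. If $|C_j|=1$, then $\mu(p)\ge1/(4k)$. In both cases a draw has weight $O(D)$.

The expected weight of a point is $1$, and that of a line is $L\gg D\Lambda$. Since $\ln|P|=O(\Lambda)$, Chernoff bounds give (1) with probability $1-o(1)$.

The weight of the targets has mean $TL$ and variance $O(DTL)=o(T^2)$. Their expected number of draws is at most $mTL/|P|\le TL/10^4$. Chebyshev's and Markov's inequalities give (2) with probability $0.99-o(1)$.

A row has squared diameter $2D\zeta^2=4B/(Nn)$. Comparing a point with the cheapest point of its row shows that $\operatorname{cost}(p,S_0)\le3B/n$ for all $p\in P'$. Thus $\operatorname{cost}(\Omega\cap P',S_0)$ has mean $Y$ and variance $O(DB^2/n)=o(B^2/L^2)$. This gives (3) with probability $1-o(1)$.

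For (4), apply Theorem 2.1 with $\delta=0$ to an optimal solution for $\Omega$. The relative error is $O(\Lambda^{5/2}n^{-1/2})=O(\Lambda^{11/2}L^{-3/2})$, which is $o(1/L)$ by (6). $\square$

**Proof of Theorem 1.4.** Condition on the events of Lemma 4.3. Let $S$ consist of the weighted means of $\Omega\cap\ell$ for the $T$ target lines $\ell$, together with an optimal $k'$-center solution for $\Omega\cap P'$.

*The solution is a fixed point.* By part (1), the mean of a line has coefficients $O(D\Lambda/L)$. By (6) this is $o(\zeta/D)$, so the mean is a flat average. By Lemma 4.2, every point of a target is strictly closest to the center of its own line.

Part (1) also shows that $\Omega\cap P'$ has more than $k'$ distinct points. Each of the other $k'$ centers is therefore the mean of a nonempty cluster, by optimality. By part (3), each such cluster lies in a single copy. Hence $S$ is a Lloyd fixed point.

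*Its cost on $\Omega$.* Consider a target line with weight $W_\ell$, normalized weights $\lambda$, and $u_\ell$ draws. By Lemma 4.2 it costs
$$W_\ell D(1-\|\lambda\|_2^2)\le W_\ell D-\frac{LD}{2u_\ell}.$$
By part (2) and convexity, $\sum_\ell1/u_\ell\ge100T/L$. Together with parts (2) and (3), this gives
$$\operatorname{cost}(\Omega,S)\le Y+DT(L-49)+o(B/L)\le(1.5+o(1))B.\tag{8}$$
Lemma 4.1 and part (4) now give $\alpha\le2$. Since $\varepsilon=o(1/L)$, part (4) also gives
$$\alpha(1+\varepsilon)\operatorname{OPT}(P)\le\operatorname{cost}(\Omega,S)+o(B/L).\tag{9}$$

*Lifted centers are flat.* On a target line, each trial of the lifting averages $r\ge3/\varepsilon\ge L$ draws from $\lambda$. A given point is drawn $o(r\zeta/D)$ times in expectation. The probability that it is drawn more than $r\zeta/(2D)$ times is at most $2^{-r\zeta/(2D)}\le2^{-\Lambda^2}$. By a union bound over all points and trials, with probability $1-o(1)$ every lifted center of a target line is a flat average of that line.

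*The cost on $P$.* Let $S'$ be either $S$ or its lifting. By Lemma 4.2, a target line costs $D(L-2+L\|\lambda'\|_2^2)\ge D(L-1)$ under $S'$, where $\lambda'$ is the coefficient vector of its center. The other $k'$ centers stay in the convex hulls of their copies, and $P'$ costs at least $Y$. By (7) and (8),
$$\operatorname{cost}(P,S')\ge Y+DT(L-1)\ge\operatorname{cost}(\Omega,S)+(12-o(1))B/L .$$
This exceeds the right side of (9). $\square$

## References

- **[BCP+24]** N. Bansal, V. Cohen-Addad, M. Prabhu, D. Saulpic, C. Schwiegelshohn. Sensitivity sampling for $k$-means: worst case and stability optimal coreset bounds. FOCS 2024.
- **[CK26]** A. Carmel, R. Krauthgamer. Coresets for $k$-means: when does uniform sampling suffice? arXiv:2610.31491.
- **[CLS+22]** V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn, O. A. Sheikh-Omar. Improved coresets for Euclidean $k$-means. NeurIPS 2022.
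- **[CSS21]** V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. STOC 2021.
- **[FMS07]** D. Feldman, M. Monemizadeh, C. Sohler. A PTAS for $k$-means clustering based on weak coresets. SoCG 2007.
- **[HHLX26]** J. Hu, L. Huang, J. Li, B. Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373.
- **[HLW24]** L. Huang, J. Li, X. Wu. On optimal coreset construction for Euclidean $(k,z)$-clustering. STOC 2024.
- **[LT91]** M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
- **[PSS26]** M. Prabhu, C. Schwiegelshohn, S. Shyam. Approximation preserving coresets. ICML 2026, arXiv:2606.17316.

## A Proof of Theorem 2.1

We use symmetrization and two standard facts from [LT91].

- **Dual Sudakov inequality.** Let $x_1,\dots,x_m$ have Euclidean norm at most $X$. Then $\{(\langle x_i,y\rangle)_i:\|y\|\le Y\}$ has an $\ell_\infty$-cover of radius $\gamma$ and size $\exp(O(X^2Y^2\gamma^{-2}\ln2m))$.
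- **Dudley's inequality.** Let $\mathcal V\subseteq\mathbb R^m$ lie in the ball of radius $b$ about the origin, with $\ell_2$ covering numbers $\mathcal N(\cdot)$. For independent random signs $\xi_i$ and $0<a\le b/2$,
$$\mathbb E\sup_{v\in\mathcal V}|\langle\xi,v\rangle|\lesssim a\sqrt m+\int_a^b\sqrt{\ln2\mathcal N(r)}\,dr .$$

**Setup.** Scale the space so that $\operatorname{cost}(P,A)=k$. Then $k\lesssim\operatorname{OPT}(P)$. For $p\in C_j$ define
$$r_j^2=\Delta_j+1/|C_j|,\qquad\sigma_p^2=r_j^2+\|p-a_j\|^2,\qquad h_j=|C_j|r_j^2 .$$
We have $h_j\ge1$, $\sum_jh_j=2k$ and $\sum_{p\in C_j}\sigma_p^2\le2h_j$. Moreover $\mu(p)\ge\sigma_p^2/(4k)$. Writing $\sigma_i=\sigma_{q_i}$, this means $w_i\sigma_i^2\le4k/m$. For $J\subseteq[k]$, let $h(J)=\sum_{j\in J}h_j$ and $A_J=\{a_j:j\in J\}$.

**Event $E$.** Put $\rho=6\sqrt{k\ln(m)/m}\le1/2$. Let $E$ be the event that, for every $j$,
$$\sum_{q_i\in C_j}w_i\in(1\pm\rho)|C_j|,\qquad\sum_{q_i\in C_j}w_i\sigma_i^2\le4h_j .$$
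The summands are at most $4k|C_j|/m$ and $4k/m$ respectively. Chernoff bounds give $\Pr[E]\ge1-1/m$. Note that $P$, with unit weights, satisfies the same two conditions.

**Types.** Assume $E$, and let $S$ be $(1+\delta)$-approximate for $Q\in\{P,\Omega\}$. Then $\operatorname{cost}(Q,A)\le8k$ and $\operatorname{cost}(Q,S)\le16k$. Let $d_j=\operatorname{dist}(a_j,S)$. Summing $d_j^2\le2\operatorname{cost}(p,S)+2\operatorname{cost}(p,A)$ over $Q$ gives
$$\sum_j|C_j|d_j^2\le96k.\tag{10}$$
Let $J_8=\{j:d_j\le8r_j\}$. For $t=16,32,\dots$ let $J_t=\{j:tr_j/2<d_j\le tr_j\}$. In all cases
$$|J_t|\le h(J_t)\le384k/t^2 .$$
So only the $O(\ln m)$ values of $t$ with $t^2\le384k$ occur.

### A.1 Structure of Near-Optimal Solutions

For nonempty $J$ and a center $s$, put
$$\theta_J(s)=\operatorname{dist}(s,A)/\operatorname{dist}(s,A_J)\in[0,1],$$
with $\theta_J(s)=0$ if $s\in A$.

**Lemma A.1.** *For $S$ as above and every nonempty $J=J_t$, either $\sum_{s\in S}\theta_J(s)^2\le9600k/t^2$ or $h(J)\le512\delta k/t^2$.*

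*Proof.* For $t=8$ the first alternative is trivial, so let $t\ge16$. Let $Q_s$ be the cluster of $s$ in $Q$, let $W_s$ be its weight, and put $\Psi_s=\operatorname{cost}(Q_s,s)+\operatorname{cost}(Q_s,A)$. Then $\sum_s\Psi_s\le24k$ and $W_s\operatorname{dist}(s,A)^2\le2\Psi_s$.

Call $s$ *cheap* if $\theta_J(s)^2>384\Psi_s/t^2$. For a cheap center,
$$\operatorname{cost}(Q_s,A_J)\le2\Psi_s+2W_s\operatorname{dist}(s,A_J)^2\le6\Psi_s/\theta_J(s)^2\le t^2/64 .$$
If fewer than $|J|$ centers are cheap, then $\sum_s\theta_J(s)^2\le|J|+384\cdot24k/t^2\le9600k/t^2$.

Otherwise, replace $|J|$ cheap centers by $A_J$. Send $Q\cap C_j$ to $a_j$ for each $j\in J$. Since $\operatorname{cost}(p,S)\ge d_j^2/2-\|p-a_j\|^2$ on $C_j$, this saves at least
$$\sum_{j\in J}\big(|C_j|d_j^2/4-8h_j\big)\ge h(J)(t^2/16-8)\ge h(J)t^2/32 .$$
Send the remaining points of the closed centers to $A_J$. This adds at most $|J|t^2/64\le h(J)t^2/64$. The net saving cannot exceed $\delta\operatorname{OPT}(Q)\le8\delta k$, which gives the second alternative. $\square$

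### A.2 Concentration

For a pair $(J,S)$, define $G(p)=\operatorname{cost}(p,S)-d_j^2$ if $p\in C_j$ with $j\in J$, and $G(p)=0$ otherwise. Let
$$\operatorname{err}(J,S)=\Big|\sum_{p\in P}G(p)-\sum_iw_iG(q_i)\Big| .$$
Let $\mathcal G(t,H,\Theta)$ be the family of pairs with $J\ne\emptyset$, $|S|\le k$, and
$$h(J)\le H,\qquad d_j\le tr_j\ \ (j\in J),\qquad\sum_{s\in S}\theta_J(s)^2\le\Theta .$$
This family does not depend on the sample. For its members, the triangle inequality gives $|G(p)|\le3t\sigma_p^2$. Hence, on $E$,
$$\operatorname{err}(J,S)\le18tH.\tag{11}$$

**Lemma A.2.** *For $1\le t^2\le384k$ and $H,\Theta\ge1$,*
$$\mathbb E\sup_{\mathcal G(t,H,\Theta)}\operatorname{err}(J,S)\lesssim\sqrt{kH/m}\,\big(t\sqrt k+t^2\sqrt\Theta\big)\ln^{3/2}m .$$

*Proof.* By symmetrization, it suffices to bound $\mathbb E\sup|\sum_i\xi_iw_iG(q_i)|$. This sum never exceeds $12tk$, so the complement of $E$ contributes at most $12tk/m$. Fix a sample satisfying $E$.

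Fix also $J$, and let $I$ index the draws in the clusters of $J$. We claim that, for $\gamma\ge1/m$, the vectors $(G(q_i)/\sigma_i^2)_{i\in I}$ have an $\ell_\infty$-cover of radius $\gamma$ and logarithmic size
$$O\big((k+t^4\Theta/\gamma^2)\ln m\big).\tag{12}$$

For $i\in I$ we have $\operatorname{cost}(q_i,S)\le4t^2\sigma_i^2$. Therefore
$$\frac{\operatorname{cost}(q_i,S)}{\sigma_i^2}=\min_{s\in S}\varphi_s(i),\qquad\text{where}\quad\varphi_s(i)=\min\Big\{\frac{\|q_i-s\|^2}{\sigma_i^2},\,4t^2\Big\}.$$
We cover each $\varphi_s$ separately. Say that $s$ *reaches* $i$ if $\varphi_s(i)<4t^2$. If $s$ reaches no index, then $\varphi_s$ is constant.

Otherwise, let $i_0$ be a reached index whose value $\sigma_0:=\sigma_{i_0}$ is least, and let $a\in A$ be nearest to $s$. Write $\theta=\theta_J(s)$. Then $\operatorname{dist}(s,A_J)\le3t\sigma_0$, and so $\|s-a\|\le3t\theta\sigma_0$. Every reached index lies in
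$$I'=\{i\in I:\ \sigma_i\ge\sigma_0,\ \|q_i-a\|\le5t\sigma_i\}.$$
This set depends only on $(i_0,a)$, and $\varphi_s=4t^2$ outside it. For $i\in I'$,
$$\frac{\|q_i-s\|^2}{\sigma_i^2}=\frac{\|q_i-a\|^2}{\sigma_i^2}+\langle x_i,y\rangle,$$
where
$$x_i=\frac{\sigma_0}{\sigma_i^2}\big(-2(q_i-a),\ t\sigma_0\big),\qquad y=\Big(\frac{s-a}{\sigma_0},\ \frac{\|s-a\|^2}{t\sigma_0^2}\Big).$$
Here $\|x_i\|\le11t$ and $\|y\|\le12t\theta$.

Round $\theta^2$ up to a multiple $\bar\theta^2$ of $1/k$. The rounded values sum to at most $2\Theta$ over $S$. The triples $(i_0,a,\bar\theta)$ for all centers can be chosen in $\exp(O(k\ln m))$ ways. Given its triple, the dual Sudakov inequality covers $\varphi_s$ to within $\gamma/2$ using $\exp(O(t^4\bar\theta^2\gamma^{-2}\ln m))$ vectors. Taking the minimum over centers does not increase the error.

Finally, round each $d_j^2/r_j^2\in[0,t^2]$ with $j\in J$ to a multiple of $\gamma/2$. There are $\exp(O(k\ln m))$ outcomes, and $r_j\le\sigma_i$ for $q_i\in C_j$. This proves (12).

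On $E$ we have $\sum_{i\in I}(w_i\sigma_i^2)^2\le\nu^2$, where $\nu^2=16kH/m$. So the vectors $(w_iG(q_i))_i$ have norm at most $3t\nu$, and the cover above yields an $\ell_2$-cover of them of radius $\gamma\nu$. The union over the $2^k$ sets $J$ does not change the bound (12). Dudley's inequality with $a=\nu/m$ now gives
$$\nu+\nu\int_{1/m}^{3t}\big(\sqrt k+t^2\sqrt\Theta/\gamma\big)\sqrt{\ln m}\,d\gamma\ \lesssim\ \nu\big(t\sqrt k+t^2\sqrt\Theta\big)\ln^{3/2}m.\qquad\square$$

### A.3 Combining the Bounds

On $E$, inequality (10) shows that every solution $S$ covered by the theorem satisfies
$$|\operatorname{cost}(P,S)-\operatorname{cost}(\Omega,S)|\le96\rho k+\sum_t\operatorname{err}(J_t,S).$$
By Lemma A.1, each pair $(J_t,S)$ with $J_t\neq\emptyset$ lies in one of two fixed families.

- **The family $\mathcal G(t,\,384k/t^2,\,9600k/t^2)$.** By Lemma A.2, its expected maximum error is $O(k\sqrt{k/m}\,\ln^{3/2}m)$.
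- **The family $\mathcal G(t,\,512\delta k/t^2,\,k)$.** This is empty if $512\delta k<t^2$. Otherwise, Lemma A.2 bounds its expected maximum error by $O(kt\sqrt{\delta k/m}\,\ln^{3/2}m)$. On $E$, inequality (11) bounds its maximum error by $O(\delta k/t)$. The smaller of the two bounds is at most their geometric mean, which is $O(k\delta^{3/4}(k/m)^{1/4}\ln^{3/2}m)$.

Summing over the $O(\ln m)$ values of $t$, applying Markov's inequality, and using $k\lesssim\operatorname{OPT}(P)$ proves Theorem 2.1. $\square$
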